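# Stale Restarts: A Sharp Cube-Root Step-Size Threshold for Decentralized Learning with Recursive Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training methods often combine gradient tracking with a recursive gradient estimator that is restarted from a full gradient every $q$ rounds. In the algorithm printed for FD-GATDR by Bi et al., that gradient is one round old, and an $O(1/T)$ rate is claimed for a step size independent of $q$. This paper determines the cost of restarting, without correction, from a gradient that is $\tau\ge1$ rounds old. Suppose that the losses are mean-square $L$-smooth and that their average is bounded below and $\ell$-weakly convex, with $0<\ell\le L$. For a fixed network, fixed $\ell/L$ and batch size at least $q$, the critical constant step size for the $O(1/T)$ rate is
$$
\frac{1+o(1)}{L}\left(\frac{2(1+L/\ell)}{\tau^2q}\right)^{1/3}\qquad\text{as }\tau/q\to0 .
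$$
Above it, a noiseless one-dimensional example drives the loss to infinity. No deterministic schedule with the same restart frequency has an asymptotically larger threshold, whereas restarts chosen by a shared coin allow steps of order $1/(L\tau)$. With $n$ samples per worker and the parameters of Bi et al., the best constant step has worst-case gradient cost of order $n^{2/3}/\epsilon^2$ for small $\epsilon$. The coin reduces this to $O(n^{1/2}/\epsilon^2)$.

## 1 Introduction

Hospitals that cannot pool their records can still train a common model by exchanging parameters with their neighbors. A full pass over the local records in every round is expensive. The SARAH and SPIDER estimators [2, 3] make this pass only once per epoch and follow the gradient in between by adding sampled differences. For nonconvex sums of $n$ terms, they allow a step size of order $1/L$ and a gradient cost of order $\sqrt n/\epsilon^2$ [4].

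D-GET [5] and GT-SARAH [6] combine these estimators with gradient tracking, and later methods reduce the communication cost [7, 8]. The dependence of gradient tracking on the network has also been studied closely [9, 10]. Bi et al. [1] use a method of this kind to train a doctor recommendation model. Their convergence proof takes the estimation error to be zero after each restart. However, their printed algorithm restarts from the gradient at the previous iterate. This may be an indexing slip, but it also describes a natural implementation: the full pass can run while the neighbors' messages are in transit.

Existing results suggest that one round of delay should be harmless. Gradient methods tolerate a delay $\tau$ with steps of order $1/(L\tau)$ [11]. The closest work, by Jiang, Yu and Li [12], delays the sampled differences of a centralized recursive estimator. With batch size $b$ and exact restarts, they prove convergence at step size
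$$
1\big/\bigl(2L(1+\sqrt{q/b}+\min\{\tau,q-1\})\bigr).
$$
They also design an asynchronous snapshot method in which the delay again enters additively. We show that an uncorrected stale restart behaves differently: the effective delay is $\tau^{2/3}q^{1/3}$. We know of no earlier lower bound for this recursion.

The contributions are the following.

- We construct a one-dimensional loss on which stale restarts raise the objective without bound. The construction applies to every network and every deterministic schedule with infinitely many long epochs (Theorem 1).
- We prove convergence for periodic restarts up to the same threshold, including its leading constant, when epochs are long and batches are large enough (Theorem 2).
- We show that the coin-flip restarts of loopless SARAH and PAGE [13, 14] remove the cube-root restriction (Theorem 3).
- For the parameters of [1] on a fixed network, we determine the order of the small-$\epsilon$ complexity under the best constant step (Corollary 2).

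## 2 Decentralized Learning with Stale Restarts

### 2.1 Objective and Network

There are $m$ workers. Worker $i$ holds $f_i=\frac1n\sum_{j=1}^nf_{ij}$, and the objective is $f=\frac1m\sum_if_i$ on $\mathbb R^p$. The consensus matrix $W$ is symmetric and doubly stochastic, with
$$
\delta:=1-\|W-\tfrac1m\mathbf 1\mathbf 1^\top\|_2>0.
$$
We write $|\cdot|$ for the Euclidean norm. For a stacked vector $z=(z_1,\dots,z_m)$, put
$$
\bar z=\tfrac1m\textstyle\sum_iz_i,\qquad z^\perp=(z_i-\bar z)_i,\qquad \|z\|^2=\tfrac1m\sum_i|z_i|^2 .
$$

**Assumption 1.** The function $f$ is bounded below. For constants $0<\ell\le L$ and all $i,x,x'$,
$$
\frac1n\sum_j|\nabla f_{ij}(x)-\nabla f_{ij}(x')|^2\le L^2|x-x'|^2,\qquad
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge-\ell|x-x'|^2 .
$$

For $\ell=L$, the second inequality follows from the first. Bi et al. state smoothness only for the $f_i$, but the SPIDER lemma used in their proof needs the first inequality. Our counterexamples satisfy both versions.

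For a starting point $x^0$, let
$$
\Delta=f(x^0)-\inf f,\qquad \zeta^2=\tfrac1m\textstyle\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2 .
$$

### 2.2 Restart Schedules

**Algorithm 1 (delay $\tau$, batch size $b$, step size $\gamma$).** Set $x_{i,k}=x^0$ for $k\le0$ and $y_{i,0}=g_{i,0}=\nabla f_i(x^0)$. In round $k=0,1,\dots$, each worker $i$ does the following.

1. Set $x_{i,k+1}=\sum_{i'}W_{ii'}x_{i',k}-\gamma y_{i,k}$.
2. If $k$ is a restart, set $g_{i,k+1}=\nabla f_i(x_{i,k+1-\tau})$.
3. Otherwise, draw $b$ fresh independent uniform indices $j$ and set $g_{i,k+1}=g_{i,k}+\frac1b\sum_j\bigl(\nabla f_{ij}(x_{i,k+1})-\nabla f_{ij}(x_{i,k})\bigr)$.
4. Set $y_{i,k+1}=\sum_{i'}W_{ii'}y_{i',k}+g_{i,k+1}-g_{i,k}$.

**Definition 1 (Schedules).** A *deterministic schedule* is a fixed infinite set of restarts containing $0$. If $r<r'$ are consecutive restarts, then $\{r+1,\dots,r'\}$ is an *epoch*. The *periodic schedule* restarts at the multiples of $q$. The *coin schedule* makes each round a restart independently with probability $1/q$, using one coin for all workers.

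The usual estimator has $\tau=0$. The algorithm printed in [1] has $\tau=1$ and the periodic schedule, once the left side of its line 5 is read as $x_{i,k+1}$, as its line 9 requires. From now on, $\tau\ge1$.

**Definition 2 (Safe step size).** Let
$$
\mathcal E_T=\frac1T\sum_{k<T}\mathbb E\bigl[|\nabla f(\bar x_k)|^2+L^2\|x_k^\perp\|^2\bigr].
$$
A step size is *safe* if $\mathcal E_T=O(1/T)$ for every instance of Assumption 1 and every starting point. The *critical step size* $\gamma^*$ is the supremum of the safe step sizes.

Up to the weight $L^2$, this is the criterion of [1]. Multiplying all losses by $\alpha\in(0,1]$ preserves Assumption 1 and has the same effect on the iterates $x_k$ as multiplying $\gamma$ by $\alpha$. Hence every step below a safe step is safe.

## 3 The Critical Step Size

Define
$$
A=\frac12\Bigl(1+\frac L\ell\Bigr)\ge1,\qquad
\gamma_c=\frac1L\Bigl(\frac{4A}{\tau^2q}\Bigr)^{1/3}.
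$$
All proofs are in the appendices.

### 3.1 Divergence Above the Threshold

The following calculation explains $\gamma_c$. Take $L=1$, and let the iterate cross a short steep slope, with gradient of size one, just before a restart. Entering the slope lowers the objective by about $1/(2\ell)$, and leaving it lowers the objective by about $1/2$. The total drop is $A$.

The stale gradient leaves a bias of size $\gamma\tau$ that lasts for the whole epoch. This bias can push the iterate up a gentle slope of size $\gamma\tau/2$, raising the objective by $q\gamma(\gamma\tau)^2/4$. The rise exceeds the drop when $\gamma>\gamma_c$.

**Theorem 1 (Divergence).** Suppose that
$$
\theta:=\gamma L\tau\le\tfrac14,\qquad(\gamma/\gamma_c)^3>1+32\theta .
$$
Fix a deterministic schedule with infinitely many epochs of length at least $q$. There is an instance of Assumption 1 with $p=1$ and all $f_{ij}$ equal such that, for every $W,m,n,b$,
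$$
f(\bar x_k)\to+\infty,\qquad\limsup_k|f'(\bar x_k)|>0 .
$$
For the periodic schedule, the instance can be chosen with $\inf_k|f'(\bar x_k)|>0$.

### 3.2 Convergence Below the Threshold

The next theorem shows that higher dimension, sampling noise and heterogeneous data do not lower the threshold to leading order, within the stated regime.

**Theorem 2 (Convergence).** There are absolute constants $C_0,C_1\ge1$ with the following property. Use the periodic schedule, and let $0<\eta\le1/(2C_0A)$ satisfy
$$
\gamma_cL\tau\le\eta^2,\qquad\gamma_cL\le\eta^2\delta^4,\qquad(\gamma_cL)^2q\le\eta^2mb. \tag{1}
$$
Under Assumption 1, every $0<\gamma\le(1-C_0A\eta)\gamma_c$ gives, for all $T\ge1$,
$$
\mathcal E_T\le\frac{C_1A}{\eta^2\gamma T}\Bigl(\Delta+\frac{\zeta^2}{L\delta^4}\Bigr).
$$

**Corollary 1 (Sharp threshold).** Fix $W$ and $\ell/L$. Let $\tau/q\to0$ and $q^{1/3}/(\tau^{4/3}b)\to0$. The second condition follows from the first if $b\ge q$. Then the periodic schedule has $\gamma^*/\gamma_c\to1$. Every deterministic schedule whose restarts have upper density at most $1/q$ has $\gamma^*\le(1+o(1))\gamma_c$.

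### 3.3 Random Restarts

The example places a steep slope where a restart will occur. A fixed loss cannot anticipate a coin.

**Theorem 3 (Coin schedule).** Use the coin schedule, and let
$$
0<\gamma L\le\frac1{24}\min\Bigl\{\frac{\delta^2}{\tau},\sqrt{\frac{mb}q}\Bigr\}.
$$
Under Assumption 1, with an absolute constant $C_2$ and for all $T\ge1$,
$$
\mathcal E_T\le\frac{C_2}T\Bigl(\frac\Delta\gamma+\frac{\zeta^2}{\delta^4}\Bigr).
$$

For fixed $W$ and $\ell/L$, $b\ge q$ and $\tau/q\to0$, randomizing the restart times therefore raises the critical step size by a factor $\Omega((q/\tau)^{1/3})$.

## 4 Case Study

Throughout this section, $\tau=1$ and $\ell=L$, as in [1]. Thus $\gamma_c=(4/q)^{1/3}/L$.

### 4.1 An Explicit Example

For the periodic schedule, a simpler construction gives a better bound at moderate $q$.

**Proposition 1.** For the periodic schedule, a step size $\gamma\le2/L$ is unsafe on every network if
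$$
q\Bigl(\frac{\gamma L}{1+\gamma L}\Bigr)^3>4 .
$$

For example, $\gamma=1/(2L)$ is unsafe for $q\ge109$, and $\gamma=1/(3L)$ is unsafe for $q\ge257$.

### 4.2 Comparisons with the FD-GATDR Guarantee

The proof in [1] takes $b=q=\lceil\sqrt n\rceil$, and its step-size condition does not involve $n$. On every fixed network, Corollary 1 gives
$$
\gamma^*=(4^{1/3}+o(1))\,n^{-1/6}/L .
$$
Consequently, Theorem 1 of [1] fails for the printed algorithm when $n$ is large enough.

This does not put the reported experiments in doubt. For their six-region matrix and $L=1$, the largest permitted step is about $4\cdot10^{-4}$. At that step, our example needs $q$ of about $6\cdot10^{10}$.

### 4.3 Comparisons Between Periodic and Random Restarts

In this subsection, $\Delta$ is an upper bound on the initial gap, and $K=L\Delta/\epsilon^2$.

**Corollary 2 (Complexity).**

(a) There is an absolute $c>0$ with the following property. Use the periodic schedule with any $q$ and $b$, and let $K\ge K_0(q)$. For every constant step size, some instance with $\zeta=0$ has $|\nabla f(\bar x_k)|>\epsilon$ for all $k\le cq^{1/3}K$.

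(b) Fix $W$, let $b=q=\lceil\sqrt n\rceil$, and consider instances with $\zeta^2\le L\Delta$. For large $n$, and $K$ large enough in terms of $n$, the worst-case costs of reaching $\mathcal E_T\le\epsilon^2$ with the best constant step are as follows. Constants may depend on $W$.

| Schedule | Critical step size | Rounds | Expected sample gradients per worker |
|---|---|---|---|
| Periodic | $\Theta(n^{-1/6}/L)$ | $\Theta(n^{1/6}K)$ | $\Theta(n^{2/3}K)$ |
| Coin | $\Theta(1/L)$ | $O(K)$ | $O(n^{1/2}K)$ |

One round of staleness thus returns the periodic method to the $n^{2/3}$ bound known for nonconvex SVRG [16]. Retuning $q$ and $b$ cannot recover both costs in the second row. By (a), $O(K)$ rounds force $q=O(1)$, while $O(\sqrt nK)$ gradients force $q=\Omega(n^{3/4})$.

## 5 Conclusion

An uncorrected stale restart leaves a bias that acts for a whole epoch. In the regime of Corollary 1, this gives the critical step size $(1+o(1))\gamma_c$. Deterministic rescheduling cannot improve the leading constant, while random restarts remove the cube-root restriction. The lower bounds concern Algorithm 1 with a constant step. They do not apply to fresh restarts or to estimators that correct the stale gradient. We have not optimized the network condition in (1), and we leave open the sharp constant when $\tau$ is comparable to $q$.

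## A Supporting Lemmas

We divide the losses and $\ell$ by $L$ and multiply $\gamma$ by $L$, so that $L=1$. The letter $C$ denotes absolute constants.

The first lemma builds a loss from prescribed gradients. This way of constructing one-dimensional examples is familiar from [15].

**Lemma 1 (Realization).** Fix a deterministic schedule and real numbers $(\phi_k)_{k\ge0}$, with $\phi_k:=\phi_0$ for $k<0$. Put $v_0=\phi_0$. For $k\ge1$, let $r$ be the last restart before $k$, and put
$$
v_k=\phi_k+\phi_{r+1-\tau}-\phi_{r+1}. \tag{2}
$$
Suppose that $v_k>0$, $\sum_kv_k=\infty$ and
$$
-\gamma v_k\le\phi_{k+1}-\phi_k\le\gamma\ell v_k\qquad(k\ge0). \tag{3}
$$
Then there is $f:\mathbb R\to\mathbb R$, whose derivative is piecewise linear with slopes in $[-\ell,1]$, with the following property. If all $f_{ij}=f$ and $x^0=0$, every worker follows $x_{k+1}=x_k+\gamma v_k$, and
$$
f'(x_k)=-\phi_k,\qquad f(x_k)-f(x_{k+1})=\gamma v_k\,\frac{\phi_k+\phi_{k+1}}2 . \tag{4}
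$$

*Proof.* Define $x_k$ by the stated recursion, so that $x_k\uparrow\infty$. Let $f'$ interpolate the points $(x_k,-\phi_k)$ linearly and be constant on $(-\infty,0]$. The slope bounds are (3), and (4) is the trapezoid rule.

All workers remain identical, so $y_{i,k}=g_{i,k}$, and the sampled differences are exact. These differences telescope within an epoch. By induction and (2), $g_{i,k}=-v_k$. ∎

For the convergence proofs, let $G_k=(\nabla f_i(x_{i,k}))_i$ and define
$$
d_k=x_{k+1}-x_k,\quad u_k=g_{k+1}-g_k,\quad e_k=g_k-G_k,\quad h_k=-\gamma\nabla f(\bar x_k),\quad o_k=h_k-\bar d_k .
$$
Thus $h_k$ is the exact gradient step, and $o_k$ measures how far the average step deviates from it.

For a sequence $z$ and an index set $\mathcal S$, write $\|z\|_{\mathcal S}^2=\sum_{k\in\mathcal S}\mathbb E\|z_k\|^2$, using $|z_k|$ if $z_k$ is a single vector. The subscript $T$ stands for $\{0,\dots,T-1\}$. Put
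$$
D=\|\bar d\|_T,\qquad \widehat D=\|d\|_T\ge D,\qquad X=\frac{\gamma(\zeta+\|u\|_T)}{\delta^2}.
$$
These quantities are finite because each iterate takes finitely many values. The next two lemmas are standard estimates; compare [3, 5, 6].

**Lemma 2 (Consensus and descent).** For every schedule,
$$
\|x^\perp\|_T\le X,\qquad\widehat D\le D+3X,\qquad|o_k|\le\gamma\|x_k^\perp\|+\gamma|\bar e_k|, \tag{5}
$$
$$
(1-\gamma/2)D^2\le\gamma\Delta+\sum_{k<T}\mathbb E\,|o_k||\bar d_k| . \tag{6}
$$

*Proof.* We have $\|y_0^\perp\|=\zeta$, $x_0^\perp=0$ and
$$
\|y_{k+1}^\perp\|\le(1-\delta)\|y_k^\perp\|+\|u_k\|,\qquad
\|x_{k+1}^\perp\|\le(1-\delta)\|x_k^\perp\|+\gamma\|y_k^\perp\|.
$$
Minkowski's inequality gives $\gamma\|y^\perp\|_T\le\delta X$ and then $\|x^\perp\|_T\le X$. Since $d_k^\perp=(W-I)x_k^\perp-\gamma y_k^\perp$, we get $\|d^\perp\|_T\le3X$.

Averaging the tracking update gives $\bar y_k=\bar g_k$. Hence $o_k=\gamma(\bar G_k-\nabla f(\bar x_k)+\bar e_k)$, and smoothness completes (5). Smoothness also gives
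$$
\gamma\bigl(f(\bar x_{k+1})-f(\bar x_k)\bigr)\le-\langle\bar d_k+o_k,\bar d_k\rangle+\tfrac\gamma2|\bar d_k|^2 .
$$
Summing proves (6). ∎

**Lemma 3 (Sampling).** In a round without a restart, let $\xi_k=e_{k+1}-e_k$. Conditionally on everything before the batches of that round are drawn, $\xi_k$ has mean zero and
$$
\mathbb E\|\xi_k\|^2\le\frac{\|d_k\|^2}b,\qquad
\mathbb E|\bar\xi_k|^2\le\frac{\|d_k\|^2}{mb},\qquad
\mathbb E\|u_k\|^2\le\|d_k\|^2 .
$$

*Proof.* The point $x_{k+1}$ is determined before sampling. Each sampled difference at worker $i$ is unbiased and has second moment at most $|d_{i,k}|^2$. Independence within and across workers gives the first two bounds. Convexity gives the third. ∎

## B Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.*

**Parameters.** We have $\gamma q\theta^2/4=A(\gamma/\gamma_c)^3>A(1+32\theta)$. Moreover,
$$
(1+32\theta)(1-2\theta)^2-(1+5\theta)=\theta(1-4\theta)(23-32\theta)\ge0 .
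$$
There is therefore an interval of values $\beta$ satisfying
$$
0<\beta\le\theta(1-2\theta),\qquad\gamma q\beta^2/4>A(1+5\theta). \tag{7}
$$
Fix one, and put $a=\gamma\ell(1-\theta)$.

Select epochs $\{r_j+1,\dots,r_j'\}$, $j\ge1$, each of length at least $q$. Put $r_0'=-1$ and $P_j=r_j+1-\tau$. Choose the epochs far enough apart that
$$
\mu_j:=(1+a)^{r_j'+1-P_{j+1}}\le2\theta^2\qquad(j\ge0).
$$
In particular, $\beta+\mu_j\le\theta$.

**Prescribed gradients.** Cycle $j$ has three phases.

- *Approach.* For $r_{j-1}'+1\le k\le P_j$, set $\phi_k=(1+a)^{k-P_j}$.
- *Delay.* For $P_j\le k\le r_j+1$, set $\phi_k=1-\beta(k-P_j)/\tau$.
- *Climb.* For $r_j+1\le k\le r_j'+1$, set $\phi_k=V_k-\beta$, where
$$
V_k=\max\{(1-\gamma)^{k-r_j-1},\ \beta/2,\ w_k\},\qquad
w_k=(\beta+\mu_j)(1+\gamma\ell)^{-\max\{r_j'+1-\tau-k,\,0\}} .
$$

The definitions agree at $P_j$ and at $r_j+1$. By (7), $\gamma(q-\tau)\ge4/\beta^2-1\ge\ln(1/\beta)$, so $(1-\gamma)^{q-\tau}\le\beta$. It follows that
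$$
\phi_k=\mu_j\qquad(r_j'+1-\tau\le k\le r_j'+1). \tag{8}
$$
Thus consecutive cycles also agree at their common index.

**Verification of (3).** Consider first $r_{j-1}'+1\le k<P_j$. By (8), or by the convention for negative indices when $j=1$, the sequence $\phi$ is positive and nondecreasing on $[r_{j-1}'+1-\tau,P_j]$. Its consecutive ratios there are at most $1+a$. Since $a\tau\le\theta$, equation (2) gives
$$
(1-\theta)\phi_k\le v_k\le\phi_k .
$$
Hence $0\le\phi_{k+1}-\phi_k=a\phi_k\le\gamma\ell v_k$.

Next let $P_j\le k\le r_j$, and let $r$ be the last restart before $k$. On $[r_{j-1}'+1-\tau,r_j+1]$, every increment of $\phi$ is at most $\gamma$. Therefore $v_k\ge\phi_k-\theta\ge1-2\theta$, and
$$
0\le\phi_k-\phi_{k+1}=\beta/\tau\le\gamma v_k.
$$
We also have $v_k\le1$. Indeed, if $r+1\le P_j$, then $v_k\le\phi_k$. Otherwise $\phi_k\le\phi_{r+1}$, so $v_k\le\phi_{r+1-\tau}$.

Finally let $r_j+1\le k\le r_j'$. The restart at $r_j$ creates the bias $\phi_{P_j}-\phi_{r_j+1}=\beta$, so $v_k=V_k$. Each of the three sequences defining $V_k$ has consecutive ratios in $[1-\gamma,1+\gamma\ell]$. Their maximum has the same property, which is (3).

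All $v_k$ are positive, and $v_{r_j+1}=1$ for every $j$. Lemma 1 applies.

**Change in the objective.** By (4), the decrease of $f$ during an approach is at most
$$
\gamma\sum_{i\ge1}(1+a)^{1-2i}\le\frac{\gamma(1+a)}{2a}\le\frac{1+2\theta}{2\ell}+\frac\theta2 .
$$
During a delay phase it is at most $\gamma\tau=\theta$. During a climb,
$$
V_k\Bigl(\frac{V_k+V_{k+1}}2-\beta\Bigr)
\le\Bigl(V_k-\frac\beta2\Bigr)^2-\frac{\beta^2}4+\frac{V_{k+1}^2-V_k^2}4 . \tag{9}
$$
The last term has nonpositive partial sums, because $V$ starts at its maximum, one. Also,
$$
(V_k-\beta/2)^2\le(1-\gamma)^{2(k-r_j-1)}+w_k^2,
$$
$$
\gamma\sum_{i\ge0}(1-\gamma)^{2i}=\frac1{2-\gamma}\le\frac{1+\theta}2,\qquad
\gamma\sum_{k=r_j+1}^{r_j'}w_k^2\le\theta^2\Bigl(\theta+\frac1{2\ell}\Bigr).
$$
The positive contributions from the three phases total at most
$$
\frac{(1+\theta)^2}{2\ell}+\frac{1+4\theta+2\theta^3}2\le A(1+5\theta).
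$$
Hence, within a cycle, $f(x_k)$ never falls more than $A(1+5\theta)$ below its starting value. Over a full cycle, it rises by at least $\gamma q\beta^2/4-A(1+5\theta)>0$. Thus $f(x_k)\to\infty$.

Between consecutive iterates, $f$ varies by at most $\gamma$, and it is decreasing on $(-\infty,0]$. It is therefore bounded below. Moreover, $|f'(x_{P_j})|=1$ for every $j$.

**Periodic schedule.** Select equally spaced epochs, so that $\mu_j=\mu$ for $j\ge1$. Then $\phi$ takes finitely many values. A zero value requires $\beta=(1-\gamma)^i$ or $\beta=(\beta+\mu)(1+\gamma\ell)^{-i}$ for some integer $i\ge0$. Since $\mu$ does not depend on $\beta$, this excludes only countably many choices in (7). Any other choice gives $\inf_k|\phi_k|>0$. ∎

*Proof of Proposition 1.* Put $\beta=\gamma/(1+\gamma)$ and
$$
V_k=\max\{(1+\gamma)^{-k},\ \beta/2,\ (1+\gamma)^{k-q}\}\qquad(0\le k\le q).
$$
Extend $V$ with period $q$, and let $\phi_k=V_k-\beta$. The hypotheses give $V_0=V_q=1$ and $V_1=1-\beta$. Every restart therefore creates the bias $\beta$, so $v_k=V_k$ for $k\ge1$.

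For $k\ge1$, condition (3) follows from the ratios of $V$. For $k=0$, it follows from $\beta=\gamma(1-\beta)=\gamma v_0$. By (9), the decrease of $f$ over an epoch is at most
$$
\gamma\Bigl(1+\frac2{\gamma(2+\gamma)}-\frac{q\beta^2}4\Bigr)\le\gamma\Bigl(\frac1\beta-\frac{q\beta^2}4\Bigr)<0 .
$$
As before, $f$ is bounded below. Since $|f'(x_{sq})|=1-\beta$ for all $s$, the step is unsafe. ∎

## C Proof of Theorem 2

First take $\gamma=(1-C_0A\eta)\gamma_c$, so that $\gamma_c/2\le\gamma\le\gamma_c$. The inequalities (1) then also hold with $\gamma$ in place of $\gamma_c$. In particular, $\sqrt\gamma\le\eta\le1/2$. Put
$$
\sigma=(\gamma/\gamma_c)^{3/2}\le1-C_0A\eta,\qquad\text{so that}\qquad\gamma^{3/2}\tau\sqrt q=2\sigma\sqrt A .
$$
The constants $C$ below do not depend on $C_0$.

The idea is to split time into rounds near a restart and rounds far from one. Motion in the near rounds controls the size of the bias, while the bias acts mainly in the far rounds.

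**Step 1: Windows.** Let $H=\lceil1/(\gamma\eta)\rceil$. Then $\tau\le H$ and
$$
q=\frac{4A}{\gamma_c(\gamma_c\tau)^2}\ge\frac2{\gamma\eta^4}\ge\frac4{\gamma\eta}\ge2H .
$$
Since $T\mathcal E_T$ is nondecreasing, it suffices to treat $T=Sq+H+1$ with $S\ge1$. Put $t_s=sq+1$ and define the integer sets
$$
\mathcal L=\bigcup_{s=1}^S[t_s-H,t_s),\qquad
\mathcal R=\bigcup_{s=1}^S[t_s,t_s+H),\qquad
\mathcal N=\mathcal L\cup\mathcal R,\qquad
\mathcal F=[0,T)\setminus\mathcal N .
$$
All these windows are disjoint.

For $t_s\le k<t_{s+1}$, the estimation error is $e_k=B_s+N_k$, where
$$
B_s=G_{t_s-\tau}-G_{t_s},\qquad N_k=\sum_{j=t_s}^{k-1}\xi_j .
$$
Set $B_{-1}=N_0=0$, and define
$$
\rho=\frac1{\tau\sqrt\gamma}\Bigl(\sum_{s=0}^S\mathbb E\|B_s\|^2\Bigr)^{1/2},\qquad
J^2=\gamma\Bigl(\Delta+\frac{\zeta^2}{\delta^4}\Bigr),\qquad
M=\max\{\widehat D,\rho,J/\eta\}.
$$
We will show that $M=J/\eta$. We may assume $M>0$.

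**Step 2: Consensus and deviation.** At a restart $k=sq$,
$$
u_k=(G_{k+1}-G_k)+B_s-B_{s-1}-N_k .
$$
Lemma 3 and orthogonality of martingale differences give $\sum_{s\le S}\mathbb E\|N_{sq}\|^2\le\widehat D^2/b$. Using Lemma 3 in the other rounds, we obtain $\|u\|_T\le2\widehat D+2\tau\sqrt\gamma\rho$.

We have $\gamma/\delta^2\le\eta\sqrt\gamma$ and $\gamma\zeta/\delta^2\le\sqrt\gamma J$. Consequently,
$$
X\le(3\eta\sqrt\gamma+2\eta\gamma\tau)M\le5\eta\min\{1,\tau\sqrt\gamma\}M. \tag{10}
$$

Suppose that $\mathcal S\subseteq[0,T)$ contains at most $j$ indices from each epoch. By (5) and Lemma 3,
$$
\|o\|_{\mathcal S}\le\gamma X+\gamma\sqrt{\frac j{mb}}\,\widehat D+\gamma^{3/2}\tau\sqrt j\,\rho .
$$
Apply this with $j=2H$, $j=q$ and $j=\tau$. Writing $\mathcal T=\bigcup_{s=1}^S[t_s-\tau,t_s)$ and using (1), we get
$$
\|o\|_{\mathcal N}\le C\eta M,\qquad
\|o\|_T\le2\sigma\sqrt A\,\rho+C\eta M,\qquad
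\sqrt\tau\,\|o\|_{\mathcal T}\le C\eta\tau\sqrt\gamma M . \tag{11}
$$

**Step 3: A large gradient requires motion on both sides.** Assumption 1 gives
$$
|h_{k+1}-h_k|\le\gamma|\bar d_k|,\qquad\langle\bar d_k,h_{k+1}-h_k\rangle\le\gamma\ell|\bar d_k|^2 .
$$
Since $h_k=\bar d_k+o_k$, it follows that
$$
|h_{k+1}|^2-|h_k|^2\le(2\gamma\ell+\gamma^2)|\bar d_k|^2+2\gamma|o_k||\bar d_k|,
$$
$$
|h_k|^2-|h_{k+1}|^2\le2\gamma|\bar d_k|^2+2\gamma|o_k||\bar d_k| .
$$
Let $Z^2=\sum_{s=1}^S\mathbb E|h_{t_s}|^2$. Sum the first inequality from an index in $[t_s-H,t_s)$ up to $t_s-1$, and average over the starting index. Summing over $s$ gives
$$
Z^2\le\frac{\|h\|_{\mathcal L}^2}H+(2\gamma\ell+\gamma^2)\|\bar d\|_{\mathcal L}^2+2\gamma\|o\|_{\mathcal L}D
\le2\gamma\ell\|\bar d\|_{\mathcal L}^2+C\gamma\eta M^2 .
$$
Here we used $1/H\le\gamma\eta$ and $\|h\|_{\mathcal N}\le D+\|o\|_{\mathcal N}\le CM$.

Similarly, sum the second inequality from $t_s$ onward and average over the endpoint in $[t_s,t_s+H)$. This gives
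$$
Z^2\le2\gamma\|\bar d\|_{\mathcal R}^2+C\gamma\eta M^2.
$$
Combining the two bounds with weights $1/(1+\ell)$ and $\ell/(1+\ell)$ yields
$$
Z^2\le\frac\gamma A\|\bar d\|_{\mathcal N}^2+C\gamma\eta M^2 . \tag{12}
$$

**Step 4: Size of the bias.** For $s\ge1$, let $Y_s=\sum_{k=t_s-\tau}^{t_s-1}|\bar d_k|$. Every index in this sum satisfies $|h_k-h_{t_s}|\le\gamma Y_s$. Hence
$$
(1-\gamma\tau)Y_s\le\tau|h_{t_s}|+\sum_{k=t_s-\tau}^{t_s-1}|o_k| .
$$
By smoothness, $\|B_s\|\le Y_s+\|x_{t_s}^\perp\|+\|x_{t_s-\tau}^\perp\|$. For $s=0$, the bound $|\nabla f(x^0)|^2\le2\Delta$ gives
$$
\|B_0\|\le\|d_0\|\le\gamma(\sqrt{2\Delta}+\zeta)\le3\eta\sqrt\gamma M .
$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$
\tau\sqrt\gamma\,\rho\le\frac{\tau Z+\sqrt\tau\|o\|_{\mathcal T}}{1-\gamma\tau}+2X+3\eta\sqrt\gamma M .
$$
Using (10)–(12) and $\gamma\tau\le\eta^2$, we conclude that
$$
\rho^2\le\frac1A\|\bar d\|_{\mathcal N}^2+C\eta M^2 . \tag{13}
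$$

**Step 5: Descent.** Split the sum in (6) between $\mathcal N$ and $\mathcal F$. Using (11), $\gamma\Delta\le\eta^2M^2$ and then (13),
$$
\begin{aligned}
D^2&\le2\sigma\sqrt A\,\rho\,\|\bar d\|_{\mathcal F}+C\eta M^2\\
&\le\sigma\bigl(A\rho^2+\|\bar d\|_{\mathcal F}^2\bigr)+C\eta M^2\\
&\le\sigma D^2+CA\eta M^2 .
\end{aligned}
$$
Since $1-\sigma\ge C_0A\eta$, this implies $D^2\le(C/C_0)M^2$.

Recall that $\eta\le1/(2C_0)$. For a sufficiently large absolute $C_0$, inequality (13) gives $\rho<M$, while (5) and (10) give $\widehat D<M$. Therefore $M=J/\eta$.

Finally, $\|h\|_T\le D+\|o\|_T\le C\sqrt AM$ and $\|x^\perp\|_T\le CM$. Thus
$$
T\mathcal E_T=\frac{\|h\|_T^2}{\gamma^2}+\|x^\perp\|_T^2\le\frac{CA}{\eta^2\gamma}\Bigl(\Delta+\frac{\zeta^2}{\delta^4}\Bigr).
$$
For a smaller step $\alpha\gamma$, apply this bound to the losses $\alpha f_{ij}$ and divide by $\alpha^2$. Their initial parameters are $\alpha\Delta$ and $\alpha\zeta$, so the claimed bound follows. ∎

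## D Proof of Theorem 3

The point $x_{k+1}$ is determined before the coin of round $k$ is tossed. If that round is a restart, the new error is $\widetilde B_k=G_{k+1-\tau}-G_{k+1}$. We define $\widetilde B_k$ by this formula for every $k$. Smoothness and Minkowski's inequality give $\|\widetilde B\|_T\le\tau\widehat D$.

By Lemma 3 and independence of the coin,
$$
\mathbb E\|e_{k+1}\|^2\le\Bigl(1-\frac1q\Bigr)\mathbb E\|e_k\|^2+\frac{\mathbb E\|d_k\|^2}b+\frac{\mathbb E\|\widetilde B_k\|^2}q .
$$
The same recursion holds for $\bar e_k$ with $mb$ in place of $b$. Since $e_0=0$, summation gives
$$
\|e\|_T^2\le\Bigl(\frac qb+\tau^2\Bigr)\widehat D^2,\qquad
\|\bar e\|_T^2\le\Bigl(\frac q{mb}+\tau^2\Bigr)\widehat D^2 .
$$
At a restart, $u_k=(G_{k+1}-G_k)+\widetilde B_k-e_k$. Therefore
$$
\|u\|_T^2\le\widehat D^2+\frac3q\Bigl(1+\frac qb+2\tau^2\Bigr)\widehat D^2\le16\tau^2\widehat D^2 .
$$

Put $z=\gamma\zeta/\delta^2$. The step-size condition gives $X\le z+\widehat D/6$. By (5), $\widehat D\le2D+6z$ and
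$$
\|o\|_T\le\frac X{24}+\frac{\widehat D}{12}\le\frac D5+z .
$$
Inequality (6) now yields $\frac34D^2\le\gamma\Delta+zD$, so $D^2\le C(\gamma\Delta+z^2)$. Both $\|h\|_T$ and $\|x^\perp\|_T$ are at most $C(D+z)$. Substituting into $T\mathcal E_T=\gamma^{-2}\|h\|_T^2+\|x^\perp\|_T^2$ proves the theorem. ∎

## E Proofs of the Corollaries

*Proof of Corollary 1.* The quantities $\gamma_c\tau=(4A\tau/q)^{1/3}$, $\gamma_c/\delta^4$ and $\gamma_c^2q/(mb)$ all tend to zero. Theorem 2 therefore applies with $\eta\to0$. For each fixed $\alpha>1$, Theorem 1 eventually applies to $\gamma=\alpha\gamma_c$.

A schedule of upper density at most $1/q$ has infinitely many epochs of length at least $q$. Otherwise its lower density would be at least $1/(q-1)$. Thus Theorem 1 applies to all these schedules. ∎

*Proof of Corollary 2.* For (a), we use three one-dimensional instances, each with identical losses and $x^0=0$. Assume $K\ge8$.

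*Small steps.* Let $f'=-2\epsilon$ up to the point $(\Delta-2\epsilon^2)/(2\epsilon)$. After that point, let $f'$ rise with slope one to zero and remain there. The initial gap is $\Delta$. While the gradient is constant, each step has length $2\epsilon\gamma$. Hence $|f'(x_k)|=2\epsilon$ for all $k\le K/(8\gamma)$.

*Large steps.* If $\gamma\ge2\pi$, choose $\omega$ so that $2\epsilon\omega\gamma=2\pi\lfloor\gamma/(2\pi)\rfloor$, and let $f(x)=-(2\epsilon/\omega)\sin\omega x$. Then $2\epsilon\omega\in[\frac12,1]$, so $f$ is $1$-smooth and its initial gap is at most $8\epsilon^2\le\Delta$. Each step covers a whole number of periods. Thus $f'(x_k)=-2\epsilon$ forever, under any schedule.

*Intermediate steps.* For $q$ above an absolute constant, Theorem 1 applies to the step $2\gamma_c$. If $2\gamma_c\le\gamma\le2\pi$, multiply its loss by $2\gamma_c/\gamma$, which preserves the trajectory. Then replace $f(x)$ by $s^2f(x/s)$, choosing $s>0$ to make the initial gap equal to $\Delta$. This preserves the curvature bounds and rescales the trajectory. The resulting instance has $\inf_k|f'(x_k)|^2\ge c(q)\Delta$, with $c(q)>0$ uniform over this range of $\gamma$. This exceeds $\epsilon^2$ when $K>1/c(q)$.

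For large $q$, use the first instance when $\gamma\le2\gamma_c$. For the remaining, bounded values of $q$, use it when $\gamma\le2\pi$. This proves (a).

For (b), the periodic step size is given by Corollary 1, and the lower bound on rounds follows from (a). The matching upper bound is Theorem 2 with $\eta=1/(2C_0)$ and $\gamma=\gamma_c/2$.

For the coin schedule, Theorem 3 gives a safe step independent of $n$ and $O(K)$ rounds. The sine instance shows that $\gamma^*\le2\pi$. Under either schedule, $T$ rounds cost $\Theta(n+\sqrt n\,T)$ sample gradients per worker in expectation, which gives the last column. ∎
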